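# Expanders of large girth embed coarsely into a uniformly convex UMD space, with applications to Bregman distances and split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Algorithms for split equality problems are carried from Hilbert spaces to $p$-uniformly convex, uniformly smooth spaces by replacing the squared distance with a Bregman distance. In $L_p$ this is, up to constants, a squared Hilbert distance in other coordinates. We show that no such reduction exists in general, even under nearly Hilbertian convexity and martingale inequalities. For every $\varepsilon\in(0,1)$ we construct a separable, 2-uniformly convex and uniformly smooth space whose UMD constant on $L_2$ is at most $1+\varepsilon$. Every sequence of finite connected graphs with bounded degrees and girth tending to infinity embeds coarsely into it. Hence some expanders embed coarsely into a uniformly convex space. It also follows that a UMD space need not be a complex interpolation space with a Hilbert endpoint, which answers a question of Rubio de Francia. Finally, we give a family of split equality problems that has a uniform error bound over each $L_p$, $1<p<\infty$, and none over the new space.

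**Keywords** Split equality problem · Bregman distance · Uniformly convex space · UMD space · Expander · Coarse embedding

**Mathematics Subject Classification** 46B20 · 46B85 · 46B70 · 47J25 · 05C48

## 1 Introduction

Let $A\colon E_1\to E_3$ and $B\colon E_2\to E_3$ be bounded linear operators between real Banach spaces, and let $C_i\subset E_i$, $i=1,2$, be closed convex sets. The split equality problem is to

$$\text{find}\quad x\in C_1,\ y\in C_2\quad\text{such that}\quad Ax=By. \tag{1.1}$$

The case $B=I$ goes back to Censor and Elfving (1994). Moudafi and Al-Shemas (2013) studied (1.1) in Hilbert spaces. Schöpfer et al. (2008) treated the case $B=I$ in $p$-uniformly convex and uniformly smooth spaces. In the same class, Taiwo et al. (2019) proposed a Halpern algorithm for (1.1) with minimization and fixed point constraints. These Banach space arguments follow the Hilbert space ones, with $\frac12\|x-y\|^2$ replaced by the Bregman distance

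$$\Delta_p(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle J_py,x-y\rangle, \tag{1.2}$$

where $J_p$ is the derivative of $\frac1p\|\cdot\|^p$.

This raises the question of how much Hilbert geometry such spaces retain. The familiar examples can be reduced to Hilbert space in two ways. The first is a change of variables. In $L_p$, $1<p<\infty$, the Mazur map $\Phi x=\operatorname{sgn}(x)|x|^{p/2}$ satisfies

$$C_p^{-1}\|\Phi x-\Phi y\|_{L_2}^2\le\Delta_p(x,y)\le C_p\|\Phi x-\Phi y\|_{L_2}^2, \tag{1.3}$$

as one sees by integrating the scalar inequality. Odell and Schlumprecht (1994) and Daher (1995) extended the Mazur map to uniform homeomorphisms between many other unit spheres.

The second reduction is interpolation. Pisier (1979) showed that a uniformly convex Banach lattice is isomorphic to a complex interpolation space $[Y,H]_\theta$ with $H$ a Hilbert space and $0<\theta<1$. Rubio de Francia (1986) proved that for UMD lattices one can take $Y$ to be UMD. He asked whether every UMD space has this form.

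Either reduction prevents the coarse embedding of expanders (Matoušek 1997; Ozawa 2004; Pisier 2010). Lafforgue (2008) and Mendel and Naor (2014) constructed special expanders that embed coarsely into no uniformly convex space. Whether any expander embeds coarsely into such a space is recorded as an open problem by Pisier (2010); see Kasparov and Yu (2006) for its motivation.

The closest earlier result that we know is the recent preprint arXiv:2612.22918 (2026). It constructs a super-reflexive space whose unit sphere does not embed uniformly into Hilbert space. For nonlinear targets, it was already known that expanders of large girth can be placed in CAT(0) spaces (Kondo 2012, following Gromov).

In this paper we construct, for each $\varepsilon\in(0,1)$, a 2-uniformly convex and uniformly smooth space $E$ with UMD constant at most $1+\varepsilon$. Every sequence of finite connected graphs with bounded degrees and girth tending to infinity embeds coarsely into $E$. Some expanders are of this kind, so both reductions fail for $E$. This settles the embedding problem, and gives negative answers to the question of Rubio de Francia and to Question 15 of Naor (2021). For (1.1), it shows that an error bound valid over Hilbert space can be lost when the same matrices act on $E$-valued vectors.

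The proof starts from an almost invariant Hilbert norm on a tree, built from the analytic family of Pytlik and Szwarc (1986). On a graph of large girth this norm makes sense for vectors with small support. We show that a martingale transform enlarges the relevant supports by a controlled amount. This step uses Maurey's sampling argument (Pisier 1981) and the random radius of Calinescu et al. (2005). The norm of $E$ then charges a slowly increasing price for larger supports.

## 2 Preliminaries

Banach spaces are real unless stated otherwise. We write $|\cdot|$ for a Hilbert norm and $|\cdot|_1$ for the $\ell_1$ norm. If

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2\gamma\|y\|^2\quad\forall x,y \tag{2.1}$$

for some $\gamma>0$, then the space is $p$-uniformly convex for every $p\ge2$. By Ball et al. (1994), (2.1) is equivalent to the inequality

$$\|\xi+\zeta\|^2+\|\xi-\zeta\|^2\le2\|\xi\|^2+2\gamma^{-1}\|\zeta\|^2 \tag{2.2}$$

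in the dual space.

Apart from the regular tree, all graphs are finite, simple and connected. They carry the path metric $d$, and the girth is the length of a shortest cycle. A sequence of graphs $G_\nu=(V_\nu,\mathcal E_\nu)$ *embeds coarsely* into $E$ if there are maps $\varphi_\nu\colon V_\nu\to E$ and a function $\rho$ with $\rho(t)\to\infty$ as $t\to\infty$ such that

$$\rho(d(u,v))\le\|\varphi_\nu(u)-\varphi_\nu(v)\|\le d(u,v)\quad\forall\nu,\ \forall u,v\in V_\nu .$$

Finite sets carry the uniform probability measure. On a $k$-regular graph, let $\Pi x$ be the mean of a function $x$, and put $Wx(v)=\frac12x(v)+\frac1{2k}\sum_{u\sim v}x(u)$. A sequence of $k$-regular graphs is an *expander* if $\#V_\nu\to\infty$ and $\|W-\Pi\|_{L_2\to L_2}\le\mu<1$ for all $\nu$. Every Hilbert-valued function $h$ on $V_\nu$ then satisfies

$$\operatorname*{Avg}_{u,v\in V_\nu}|h(u)-h(v)|^2\le\frac1{2(1-\mu)}\operatorname*{Avg}_{uv\in\mathcal E_\nu}|h(u)-h(v)|^2. \tag{2.3}$$

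There are 6-regular expanders with girth tending to infinity (Lubotzky et al. 1988).

For $f\colon\{-1,1\}^n\to X$, let $f_t=\mathbb E_tf$ be the conditional expectation given the first $t$ coordinates, and put $\partial_tf=f_t-f_{t-1}$. If $f$ is scalar and nonnegative, then $f_t\le2f_{t-1}$. Every norm on $X$ is extended to $X^m$ by $\|(x_i)\|^2=\sum_i\|x_i\|^2$.

**Definition 2.1** A *transform* is an operator $S$ that sends $X$-valued functions on $\{-1,1\}^n$ to $X^m$-valued functions by

$$(Sf)_i=\sum_{t=1}^n\lambda_{it}\,\partial_tf,\qquad\text{where }\lambda_{it}\in\mathbb R\text{ and }\sum_{i=1}^m\lambda_{it}^2\le1\text{ for each }t.$$

We denote by $\beta(X)$ the least constant such that $\|Sf\|_{L_2}\le\beta(X)\|f\|_{L_2}$ for all $n,m,S,f$.

Taking $m=1$ and $\lambda_{1t}=\pm1$ shows that the UMD constant of $X$ on $L_2$ is at most $\beta(X)$. Here we use Maurey's theorem that dyadic martingales determine this constant (Hytönen et al. 2016, Theorem 4.2.5). In a Hilbert space, orthogonality and the differential subordination inequality of Burkholder (1988) give

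$$|Sf|_{L_2}\le|f|_{L_2},\qquad|Sf|_{L_4}\le3|f|_{L_4}. \tag{2.4}$$

**Definition 2.2** The class $\mathcal H$ consists of the spaces isomorphic to a quotient of a closed real subspace of some $[Y,H]_\theta$. Here $0<\theta<1$, $H$ is a complex Hilbert space and $Y$ is any complex Banach space compatible with $H$.

This class contains $L_p$ for $1<p<\infty$. The following fact is known (see Pisier 2010).

**Lemma 2.3** *Let $X\in\mathcal H$ and let $(G_\nu)$ be an expander. There is $C$ such that $\|x-\Pi x\|\le C\|x-Wx\|$ for all $\nu$ and all $x\in L_2(V_\nu;X)$.*

*Proof* The operator $W^j-\Pi$ has norm at most $2$ on $L_2(V_\nu;Y)$ and at most $\mu^j$ on $L_2(V_\nu;H)$. By interpolation, its norm on $L_2(V_\nu;[Y,H]_\theta)$ is at most $2\mu^{j\theta}$. This bound passes to subspaces and quotients. Now use $x-\Pi x=\sum_{j\ge0}(W^j-\Pi)(x-Wx)$. □

The next lemma allows us to work with bounded functions.

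**Lemma 2.4** *For all $\Gamma,\beta_0\ge1$ and $\delta>0$ there is $\eta>0$ with the following property. Suppose that $X$ has a Hilbert norm with $|x|\le\|x\|\le\Gamma|x|$, and that*

$$\|Sf\|_{L_2}\le\beta_0\|f\|_{L_2}+\eta\|f\|_{L_\infty} \tag{2.5}$$

*for all transforms $S$ and all $f$. Then $\beta(X)\le\beta_0+\delta$.*

*Proof* Let $f\ne0$ and $K>1$. Put $g=Sf$, $s_t=\mathbb E_t\|f\|$ and $s_t^*=\max_{j\le t}s_j$. Doob's inequality gives $\mathbb E(s_n^*)^2\le4\|f\|_{L_2}^2$. Equip

$$Z=\{(\theta,\omega):s_0/K\le\theta<s_n^*(\omega)\}$$

with the measure $\theta^{-1}d\theta\,d\mathbb P$. On $Z$, let $\sigma$ be the first time that $s_t>\theta$. Let $\tau$ be the first time that $s_t>K\theta$, or $n$ if there is none. Then $\sigma\le\tau$ and $\|f_\tau\|\le s_\tau\le2K\theta$.

Fix $\theta$ and the coordinates up to time $\sigma$. On the remaining subcube, $g_\tau-g_\sigma$ is a transform of $f_\tau$. Applying (2.5) there and using Minkowski's inequality, we get

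$$\|g_\tau-g_\sigma\|_{L_2(Z)}\le\beta_0\|f_\tau\|_{L_2(Z)}+2K\eta\|\theta\|_{L_2(Z)}. \tag{2.6}$$

We have $\|\theta\|_{L_2(Z)}^2\le\frac12\mathbb E(s_n^*)^2\le2\|f\|_{L_2}^2$. If $\theta\ge s_n^*/K$, then $\tau=n$. For smaller $\theta$ we use $\|f_\tau\|\le2K\theta$. Hence

$$\|g_\tau\|_{L_2(Z)}^2\ge(\log K)\|g\|_{L_2}^2,\qquad\|f_\tau\|_{L_2(Z)}^2\le(\log K+8)\|f\|_{L_2}^2. \tag{2.7}$$

To estimate $g_\sigma$, put $m_t=\log(s_t^*/s_{t-1}^*)\le\log2$. By Doob's weak type inequality, $\mathbb E_j\log(s_n^*/s_j^*)\le1$, so $\mathbb E_j\sum_{t\ge j}m_t\le2$. Let $U_t=\max_{j\le t}|g_j|^2$, so that $U_0=0$. Summation by parts as in Garsia (1973), followed by Doob's inequality and (2.4), gives

$$\int_Z|g_\sigma|^2=\mathbb E\sum_{t\ge1}m_t|g_t|^2\le\mathbb E\sum_{j\ge1}(U_j-U_{j-1})\sum_{t\ge j}m_t\le2\,\mathbb EU_n\le8\|f\|_{L_2}^2. \tag{2.8}$$

Take $\eta=1/K$. From (2.6)–(2.8),

$$\sqrt{\log K}\,\|g\|_{L_2}\le\Big(\beta_0\sqrt{\log K+8}+\sqrt8\,(1+\Gamma)\Big)\|f\|_{L_2}.$$

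It remains to choose $K$ large in terms of $\Gamma,\beta_0,\delta$. □

The last lemma combines the renormings of Pisier (1975) and John and Zizler (1979). We include the proof to keep track of the constants.

**Lemma 2.5** *Let $\beta=\beta(X)<\infty$ and $\delta>0$. Then $X$ has a uniformly smooth norm $\|\cdot\|'$ that satisfies (2.1) with $\gamma^{-1}=\beta^2(1+2\delta)$, and*

$$(1+\delta)^{-1/2}\|x\|\le\|x\|'\le\beta\|x\|.$$

*Proof* Multiply $f$ by a new first coordinate and apply the transform given by the identity matrix. This yields $\|f_0\|^2+\sum_t\mathbb E\|\partial_tf\|^2\le\beta^2\mathbb E\|f\|^2$. Thus

$$N(x)^2=\inf\Big\{\beta^2\mathbb E\|f\|^2-\sum_{t=1}^n\mathbb E\|\partial_tf\|^2:\ n\ge0,\ f_0=x\Big\}$$

lies between $\|x\|^2$ and $\beta^2\|x\|^2$. Joining two martingales by an initial step gives

$$N(x)^2+\|y\|^2\le\tfrac12\big(N(x+y)^2+N(x-y)^2\big).$$

So $N^2$ is convex, $N$ is a norm, and $N$ satisfies (2.1) with $\gamma=\beta^{-2}$.

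In particular $X$ and $X^*$ are super-reflexive. By Enflo (1972), $X^*$ has an equivalent uniformly convex norm $\psi\le N_*$. For $j\ge1$ define

$$\psi_j(\xi)^2=\inf_\zeta\{\psi(\xi-\zeta)^2+jN_*(\zeta)^2\},\qquad\Psi^2=N_*^2+\delta\sum_{j\ge1}2^{-j}\psi_j^2 .$$

Then $\frac j{j+1}\psi^2\le\psi_j^2\le\psi^2$ and $N_*^2\le\Psi^2\le(1+\delta)N_*^2$. By (2.2) for $N_*$, the second difference of $\psi_j^2$ with step $\zeta$ is at most $2j\beta^2N_*(\zeta)^2$. Hence $\Psi$ satisfies (2.2) with $\gamma^{-1}=\beta^2(1+2\delta)$.

Suppose that $2\Psi(\xi_i)^2+2\Psi(\zeta_i)^2-\Psi(\xi_i+\zeta_i)^2\to0$ along bounded sequences. This expression is nonnegative for every norm, so it tends to zero for each $\psi_j$, and therefore for $\psi$. Thus $\xi_i-\zeta_i\to0$, and $\Psi$ is uniformly convex. We take for $\|\cdot\|'$ the norm whose dual is $\Psi$. □

## 3 Main results

**Theorem 3.1** *For every $\varepsilon\in(0,1)$ there are a separable Banach space $E$ and a number $\kappa>0$ with the following properties.*

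(i) *$E$ is uniformly smooth and satisfies (2.1) with $\gamma=1-\varepsilon$.*

(ii) *$\beta(E)\le1+\varepsilon$. In particular, the UMD constant of $E$ on $L_2$ is at most $1+\varepsilon$.*

(iii) *For all integers $k\ge3$ and $L\ge1$ there is $g_0$ such that every graph with degrees at most $k$ and girth at least $g_0$ has a map $\varphi$ from its vertices to $E$ with*

$$\|\varphi(v)\|\le\sqrt L,\qquad\kappa\Big(\sqrt{\min\{d(u,v),L\}}-2\Big)\le\|\varphi(u)-\varphi(v)\|\le d(u,v).$$

Until the proof of the theorem, we fix $k\ge3$, $L\ge1$ and $\delta\in(0,1)$, and put $c=1+\delta$. Let $\mathbb T$ be the $k$-regular tree. We write $e_u$ for the unit vector at a vertex $u$. An injective map $\iota$ of vertices acts on vectors by $\iota e_u=e_{\iota(u)}$.

**Lemma 3.2** *There are numbers $0<a\le b$, an integer $D\ge1$ and a symmetric bilinear form $Q$ on $\ell_2(\mathbb T)$ such that, with $Q(x)=Q(x,x)$,*

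(Q1) *$a|x|^2\le Q(x)\le b|x|^2$;*

(Q2) *$Q(e_u,e_v)=0$ whenever $d(u,v)>D$;*

(Q3) *$Q(gx)\le c^2Q(x)$ for every automorphism $g$ of $\mathbb T$;*

(Q4) *$Q(e_u)$ is independent of $u$ and at most $4L$, and $Q(e_u-e_v)\le4$ for adjacent $u,v$;*

(Q5) *$Q(e_u-e_v)^{1/2}\ge\frac12\sqrt{\min\{d(u,v),L\}}-1$ for all $u,v$.*

*Proof* Fix an end of $\mathbb T$. Let $u^+$ be the neighbour of $u$ in the direction of this end, and set $Pe_u=e_{u^+}$. Then $P$ is bounded on $\ell_2(\mathbb T)$. Put $r=2^{-1/L}$, choose $s\in(r,1)$, and let

$$\mathcal D=\{z\in\mathbb C:|z|<s,\ 2|\operatorname{Im}z|<\delta(1-|z|)\}.$$

This is a convex open set containing $0$ and $r$. For a holomorphic function $F$ on $\mathcal D$, scalar or with values in the complex space $\ell_2(\mathbb T)$, put

$$\|F\|_A^2=\frac{1-s^2}{4\pi}\int_{\mathcal D}|F|^2\,d\text{Area}.$$

There is $N\ge1$ such that

$$|F(r)|\le\|F\|_A\quad\text{whenever }F(z)=O(z^{N+1})\text{ at }0. \tag{3.1}$$

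Otherwise there would be scalar functions $F_N=O(z^{N+1})$ with $\|F_N\|_A\le1\le|F_N(r)|$. By Montel's theorem a subsequence would converge locally uniformly. Its limit would vanish to infinite order at $0$ but not at $r$, which is impossible. The vector case of (3.1) follows coordinatewise.

Define

$$Q(x)=\inf\big\{|F(r)|^2+\|F\|_A^2:\ (I-zP)F(z)=x+O(z^{N+1})\big\}. \tag{3.2}$$

The constraint says that the first $N+1$ Taylor coefficients of $F$ are $x,Px,\dots,P^Nx$. The minimization can therefore be done at each vertex separately. For scalar functions, the Taylor map is a bounded surjection from a Hilbert space onto $\mathbb C^{N+1}$, so its quotient norm is Euclidean. Thus, for real $x$,

$$Q(x)=\sum_{j,l=0}^Nq_{jl}\langle P^jx,P^lx\rangle$$

with a real positive definite matrix $(q_{jl})$. This proves (Q1), and (Q2) with $D=2N$. It also gives $Q(e_u)=\sum_jq_{jj}$ for every $u$.

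We next prove (Q3). The number $Q(gx)$ is given by (3.2) with $P$ replaced by $P'=g^{-1}Pg$, which is the operator attached to some end. We may assume that the two ends differ. Let $\ell$ be the two-sided geodesic joining them. Then $Pe_u=P'e_u$ for $u\notin\ell$. On $\ell_2(\ell)$, the operator $P$ is a bilateral shift $T$ and $P'=T^{-1}$. Put

$$\Theta(z)=(I-zT^{-1})^{-1}(I-zT)\ \text{ on }\ell_2(\ell),\qquad\Theta(z)=I\ \text{ on }\ell_2(\mathbb T\setminus\ell).$$

Then $(I-zP')\Theta(z)=I-zP$. For $|w|=1$ and $z\in\mathcal D$,

$$\frac{|1-zw|}{|1-z\bar w|}=\frac{|1-zw|}{|1-\bar zw|}\le1+\frac{2|\operatorname{Im}z|}{1-|z|}\le c,$$

so $\|\Theta(z)\|\le c$. If $F$ satisfies the constraint for $P$, then $\Theta F$ satisfies it for $P'$. This proves (Q3).

Finally, let $x=e_u$ or $x=e_u-e_v$. The function $F_x(z)=\sum_{j\ge0}z^jP^jx$ satisfies the constraint in (3.2). Since $|F_x(z)|^2\le4/(1-s^2)$ on $\mathcal D$, we have $\|F_x\|_A\le1$. Following the rays from $u$ and $v$ until they merge, we find

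$$|F_{e_u}(r)|^2=\frac1{1-r^2}\le\frac{4L}3,\qquad|F_{e_u-e_v}(r)|^2=\frac2{1+r}\sum_{j=0}^{d(u,v)-1}r^j. \tag{3.3}$$

This gives (Q4). If $F$ is any function satisfying the constraint, then (3.1), applied to $F-F_x$, gives $|F_x(r)|\le|F(r)|+\|F\|_A+1$. Hence $|F_x(r)|\le\sqrt{2Q(x)}+1$. The second quantity in (3.3) is at least $\frac12\min\{d(u,v),L\}$, and (Q5) follows. □

We now transfer $Q$ to a graph $G=(V,\mathcal E)$ with degrees at most $k$. Below, "sufficiently large girth" refers to a threshold depending only on $k,L,\delta$ and the numerical parameters in the statement.

If the girth exceeds $4R$, where $R\ge1$, then each ball of radius $R$ is a tree whose paths are geodesics of $G$. Such a ball embeds isometrically into $\mathbb T$.

Call two vertices *near* if their distance is at most $D$. The *clusters* of a set are its connected components for this relation. A *chart* $\chi$ of a set $\mathcal A\subset V$ consists of a partition of $\mathcal A$ that separates no near pair, together with an isometric embedding $\iota_C\colon C\to\mathbb T$ of each part $C$. For $x$ supported in $\mathcal A$, put

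$$Q_\chi(x)=\sum_CQ\big(\iota_C(1_Cx)\big). \tag{3.4}$$

This quadratic form lies between $a|x|^2$ and $b|x|^2$. If the girth exceeds $4DM$, then every set of at most $M$ vertices has a chart, because each of its clusters lies in a ball of radius $DM$. When the support of $x$ has a chart, define

$$[x]=\inf_\chi Q_\chi(x)^{1/2},$$

where $\chi$ ranges over the charts of sets containing $\operatorname{supp}x$.

**Lemma 3.3** *Every such chart satisfies $[x]\le Q_\chi(x)^{1/2}\le c[x]$.*

*Proof* Each cluster of $\operatorname{supp}x$ lies in one part of $\chi$. By (Q2), different clusters in the same part have $Q$-orthogonal images. So $Q_\chi(x)$ is a sum over the clusters $C$ of $\operatorname{supp}x$ of terms $Q(\iota(1_Cx))$, where $\iota$ embeds $C$ isometrically.

Two isometric embeddings of $C$ differ by an automorphism of $\mathbb T$. Indeed, an isometry between finite subsets of a tree extends to the subtrees they span, and an isomorphism between finite subtrees of a regular tree extends to the whole tree. Now apply (Q3) to each cluster. □

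For girth greater than $4DM$, define a norm on $\mathbb R^V$ by

$$\|x\|_{(M)}=\inf\Big\{\sum_i[z_i]:\ x=\sum_iz_i,\ \#\operatorname{supp}z_i\le M\Big\},$$

the sums being finite. These norms decrease as $M$ increases, and

$$|x|\le a^{-1/2}\|x\|_{(M)},\qquad|x|_1\le(M/a)^{1/2}\|x\|_{(M)}. \tag{3.5}$$

**Lemma 3.4** *Let $M,M'\ge1$ and $\eta>0$. If the girth is sufficiently large, then*

$$[y]\le(c+\eta)\|x\|_{(M)}+\sqrt b\,|x-y|$$

*for all $x,y\in\mathbb R^V$ with $\#\operatorname{supp}y\le M'$.*

*Proof* Take an integer $N\ge b/(a\eta^2)$ and assume that the girth exceeds $4D(M'+NM)$. The case $x=0$ is clear. Otherwise, write $x=\sum_iz_i$ with $z_i\neq0$ and $\#\operatorname{supp}z_i\le M$, and put $t=\sum_i[z_i]$.

Let $Z_1,\dots,Z_N$ be independent, each equal to $tz_i/[z_i]$ with probability $[z_i]/t$. They have mean $x$, and $|Z_j|\le t/\sqrt a$. So for some outcome their average $x'$ satisfies $|x-x'|\le t/\sqrt{aN}$. Take one chart $\chi$ of the union of the supports of $y,Z_1,\dots,Z_N$. By Lemma 3.3,

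$$[y]\le Q_\chi(y)^{1/2}\le\frac1N\sum_jQ_\chi(Z_j)^{1/2}+\sqrt b\,|y-x'|\le(c+\eta)t+\sqrt b\,|x-y|.$$

Now take the infimum over all decompositions of $x$. □

The next lemma is the main step. Its constants depend neither on the size of the graph nor on the length of the martingale. We write $\|f\|_{L_2(M)}=(\mathbb E\|f\|_{(M)}^2)^{1/2}$.

**Lemma 3.5** *For every $M\ge1$ and $\eta>0$ there is $M'\ge M$ such that the following holds when the girth is sufficiently large. If $f\colon\{-1,1\}^n\to\mathbb R^V$ satisfies $\|f\|_{(M)}\le1$ everywhere and $S$ is a transform, then there is $y\colon\{-1,1\}^n\to(\mathbb R^V)^m$ with*

$$\|y\|_{L_2(M')}\le c^2\|f\|_{L_2(M)}+\eta,\qquad|Sf-y|_{L_2}\le\eta.$$

*Proof* Put $\Lambda=(M/a)^{1/2}$, so that $|f|_1\le\Lambda$ and $|f|\le a^{-1/2}$ by (3.5). Choose $\tau,\zeta\in(0,1)$ such that

$$\max\{1,c\sqrt b\}\sqrt{2\tau\Lambda}\le\frac\eta3,\qquad\max\Big\{\frac{3\zeta^{1/4}}{\sqrt a},\sqrt{\frac{\zeta b}a}\Big\}\le\frac\eta3. \tag{3.6}$$

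Then choose integers $M'\ge\max\{M,2\Lambda/(\tau\zeta)\}$ and $R_0\ge2D(M')^3/\zeta$. Assume that the girth exceeds $4R_0$ and that Lemma 3.4 holds for $M$, $M'$ and $\eta/(3c)$. For each vertex $v$, fix an isometric embedding $\iota_v$ of the ball of radius $R_0$ about $v$ into $\mathbb T$.

*Step 1: removing the light coordinates.* Let $w_t(v)=\mathbb E_t|f(v)|$. Let $T_v$ be the first $t\ge0$ with $w_t(v)>\tau$, or $\infty$ if there is none. Put $\mathcal A_t=\{v:T_v\le t\}$. Doob's weak type inequality gives

$$\mathbb E\,\#\mathcal A_n\le\tau^{-1}\sum_v\mathbb E|f(v)|\le\Lambda/\tau. \tag{3.7}$$

Define

$$f'=1_{\mathcal A_0}f_0+\sum_{t=1}^n1_{\mathcal A_{t-1}}\partial_tf .$$

Then $\partial_tf'=1_{\mathcal A_{t-1}}\partial_tf$, and both $f'$ and the components of $Sf'$ are supported in $\mathcal A_n$.

The coordinate $v$ of $f-f'$ is zero if $T_v=0$. Otherwise it equals $f_{T_v\wedge n}(v)$, whose modulus is at most $w_{T_v\wedge n}(v)\le2\tau$. By optional stopping,

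$$\mathbb E|f-f'|^2\le2\tau\sum_v\mathbb E|f(v)|\le2\tau\Lambda. \tag{3.8}$$

*Step 2: a predictable quadratic form.* List $\mathcal A_n$ as $v_1,v_2,\dots$ in increasing order of $T_v$, breaking ties by a fixed order of $V$. Fix $R\in\{1,\dots,R_0\}$. Assign each $v\in\mathcal A_n$ to the first index $j$ with $d(v,v_j)\le R$, and let $C_j$ be the set of vertices assigned to $j$. For $x$ supported in $\mathcal A_n$, put

$$Q_R(x)=\sum_jQ\big(\iota_{v_j}(1_{C_j}x)\big).$$

This random form satisfies $0\le Q_R(x)\le b|x|^2$, whether or not the partition is a chart.

Each $\mathcal A_{t-1}$ is an initial segment of the list, and the index assigned to a vertex does not exceed its own position. So the restriction of $Q_R$ to vectors supported in $\mathcal A_{t-1}$ is determined by the first $t-1$ coordinates. With the notation $\partial_0f'=f'_0$, it follows that

$$\mathbb E\,Q_R(\partial_sf',\partial_tf')=0\qquad(0\le s<t\le n).$$

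Consequently,

$$\mathbb E\sum_iQ_R\big((Sf')_i\big)=\sum_{t=1}^n\Big(\sum_i\lambda_{it}^2\Big)\mathbb E\,Q_R(\partial_tf')\le\mathbb E\,Q_R(f'). \tag{3.9}$$

*Step 3: choosing the radius.* Let $\mathcal G$ be the event that $\#\mathcal A_n\le M'$ and that the partition $(C_j)$ separates no near pair. On $\mathcal G$, the form $Q_R$ comes from a chart of $\mathcal A_n$.

If a near pair $u,v$ is separated, then for some $j$ exactly one of $d(u,v_j)$ and $d(v,v_j)$ is at most $R$. For a given triple $u,v,v_j$, this happens for at most $D$ integers $R$. The list does not depend on $R$. Averaging over $R$, and using (3.7) with Markov's inequality, we find a deterministic $R$ for which

$$\mathbb P(\mathcal G^c)\le\frac\Lambda{\tau M'}+\frac{D(M')^3}{R_0}\le\zeta .$$

Fix this $R$ and put $y=1_{\mathcal G}Sf'$.

*Step 4: the estimates.* Since $Sf-y=1_{\mathcal G}S(f-f')+1_{\mathcal G^c}Sf$, Hölder's inequality, (2.4), (3.6) and (3.8) give

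$$|Sf-y|_{L_2}\le\sqrt{2\tau\Lambda}+3\zeta^{1/4}a^{-1/2}\le\eta .$$

On $\mathcal G$ we have $\|y_i\|_{(M')}\le[y_i]\le Q_R((Sf')_i)^{1/2}$. Hence (3.9) gives $\|y\|_{L_2(M')}^2\le\mathbb E\,Q_R(f')$. By Lemmas 3.3 and 3.4,

$$Q_R(f')^{1/2}\le c[f']\le c^2\|f\|_{(M)}+\frac\eta3+c\sqrt b\,|f-f'|\quad\text{on }\mathcal G .$$

Outside $\mathcal G$ we have $Q_R(f')^{1/2}\le\sqrt{b/a}+\sqrt b\,|f-f'|$. Therefore

$$\|y\|_{L_2(M')}\le c^2\|f\|_{L_2(M)}+\frac\eta3+c\sqrt b\sqrt{2\tau\Lambda}+\sqrt{\zeta b/a},$$

and (3.6) completes the proof. □

**Proposition 3.6** *If the girth is sufficiently large, there is a normed space $X=(\mathbb R^V,\|\cdot\|)$ with $\beta(X)\le c^3+\delta$ such that, for all $u,v\in V$,*

$$\|e_v\|\le2\sqrt L,\qquad\frac{\sqrt\delta}{11}\Big(\sqrt{\min\{d(u,v),L\}}-2\Big)\le\|e_u-e_v\|\le2\,d(u,v). \tag{3.10}$$

*Proof* We choose the parameters in the following order.

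1. Put $\sigma=\sqrt{3/\delta}$ and $\Gamma=\sigma\sqrt{b/a}$. Let $\eta$ be given by Lemma 2.4 for $\Gamma$, $\beta_0=c^3$ and $\delta$.
2. Choose an integer $J\ge1$ with $c^{-J}\sqrt{b/a}\le\eta/2$.
3. Choose $\eta_1>0$ with $J(c^J+\sqrt b)\eta_1\le\eta/2$.
4. Put $M_0=2$. For $0\le j<J$, let $M_{j+1}$ be given by Lemma 3.5 for $M_j$ and $\eta_1$.

Take the girth large enough for these $J$ applications of Lemma 3.5, and for Lemma 3.4 with the parameters $M_J$, $2$ and $1$. Define

$$\|x\|^2=\min\Big\{\sum_{j=0}^Jc^{2j}\|x_j\|_{(M_j)}^2+b|h|^2:\ x=\sum_{j=0}^Jx_j+h\Big\}. \tag{3.11}$$

Since $1+\sum_{j\ge0}c^{-2j}\le2+\frac1{2\delta}\le\sigma^2$, a minimizing decomposition satisfies

$$\sum_j\|x_j\|_{(M_j)}+\sqrt b\,|h|\le\sigma\|x\|. \tag{3.12}$$

Together with (3.5), this gives $\sigma^{-1}\sqrt a\,|x|\le\|x\|\le\sqrt b\,|x|$. So $X$ has a Hilbert norm as required in Lemma 2.4.

To verify (2.5), let $\|f\|\le1$ everywhere. Choose a minimizing decomposition $f=\sum_jf^j+h$ at each point of the cube. Then $\|f^j\|_{(M_j)}\le c^{-j}\le1$. For $j<J$, let $y^j$ be given by Lemma 3.5 for $f^j$. Write $Sf=Y+Y'$, where

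$$Y=\sum_{j<J}y^j+Sh,\qquad Y'=\sum_{j<J}(Sf^j-y^j)+Sf^J .$$

To estimate $Y$, place $y^j$ at level $j+1$ in (3.11). By (2.4) and Minkowski's inequality,

$$\|Y\|_{L_2}\le\Big(\sum_{j<J}c^{2j+2}\big(c^2\|f^j\|_{L_2(M_j)}+\eta_1\big)^2+b|h|_{L_2}^2\Big)^{1/2}\le c^3\|f\|_{L_2}+Jc^J\eta_1 .$$

For $Y'$, the Euclidean bound, (2.4) and (3.5) give

$$\|Y'\|_{L_2}\le\sqrt b\,|Y'|_{L_2}\le\sqrt b\,\big(J\eta_1+a^{-1/2}c^{-J}\big).$$

Thus $\|Sf\|_{L_2}\le c^3\|f\|_{L_2}+\eta$. By homogeneity (2.5) holds, and Lemma 2.4 gives $\beta(X)\le c^3+\delta$.

If $x$ has at most two nonzero coordinates, then $\|x\|\le\|x\|_{(2)}\le[x]$. So the upper bounds in (3.10) follow from (Q4) and the triangle inequality.

For the lower bound, let $x=e_u-e_v=\sum_jx_j+h$ be a minimizing decomposition. Lemma 3.4 and (3.12) give

$$[x]\le(c+1)\Big\|\sum_jx_j\Big\|_{(M_J)}+\sqrt b\,|h|\le3\sigma\|x\|.$$

In any chart, $Q_\chi(x)=Q(e_{u'}-e_{v'})$ for some $u',v'\in\mathbb T$ at distance $d(u,v)$. This is clear if $u$ and $v$ lie in the same part. Otherwise $d(u,v)>D$, and it follows from (Q2) and the constancy of $Q(e_w)$. Hence (Q5) gives $[x]\ge\frac12\sqrt{\min\{d(u,v),L\}}-1$. Since $6\sqrt3<11$, we obtain (3.10). □

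*Proof of Theorem 3.1* Fix $\delta\in(0,1)$. Let $E_0$ be the $\ell_2$-sum of the spaces of Proposition 3.6 over all $k\ge3$, all $L\ge1$ and all isomorphism classes of graphs to which the proposition applies. This is a countable sum of finite-dimensional spaces, so it is separable. Squared $L_2$ norms add over the summands, so $\beta(E_0)\le\beta_1:=(1+\delta)^3+\delta$.

Let $E$ be $E_0$ with the norm of Lemma 2.5. It is uniformly smooth and satisfies (2.1) with $\gamma^{-1}=\beta_1^2(1+2\delta)$. The comparison of the two norms gives $\beta(E)\le\beta_1^2\sqrt{1+\delta}$. For small $\delta$ we obtain (i) and (ii). Finally, $\varphi(v)=e_v/(2\beta_1)$ satisfies (iii) with $\kappa=\sqrt\delta/(22\beta_1\sqrt{1+\delta})$. □

From now on, $E$ and $\kappa$ are as in Theorem 3.1.

**Corollary 3.7** *Every sequence of graphs with uniformly bounded degrees and girth tending to infinity embeds coarsely into $E$. In particular, some expander embeds coarsely into $E$.*

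*Proof* Choose $L_\nu\to\infty$ so slowly that Theorem 3.1(iii) applies to $G_\nu$ and $L_\nu$ for all large $\nu$. Let $\varphi_\nu$ be the resulting maps, and use constant maps for the remaining indices.

Given $L$, all but finitely many $\nu$ satisfy $\|\varphi_\nu(u)-\varphi_\nu(v)\|\ge\kappa(\sqrt L-2)$ whenever $d(u,v)\ge L$. The exceptional graphs have bounded diameter. So the infimum of $\|\varphi_\nu(u)-\varphi_\nu(v)\|$ over all $\nu$ and all pairs with $d(u,v)\ge t$ tends to infinity with $t$. □

**Remark 3.8** The girth condition cannot be dropped, by Lafforgue (2008). Nor can one take $\varepsilon=0$, since (2.1) with $\gamma=1$ forces the parallelogram law. The thresholds $g_0$ produced by the proof are very large, and we make no claim about their optimal size.

## 4 Applications

Fix a 6-regular expander $(G_\nu)$ with girth tending to infinity. After discarding finitely many terms, choose $L_\nu\ge16$ tending to infinity so slowly that Theorem 3.1(iii) applies and $6^{L_\nu+1}\le\frac12\#V_\nu$. At least half of the ordered pairs of vertices are then at distance at least $L_\nu$. The maps $x^\nu=\varphi_\nu/\sqrt{L_\nu}$ take values in the unit ball $B_E$ and satisfy

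$$\begin{aligned}\|x^\nu(u)-x^\nu(v)\|&\le L_\nu^{-1/2}&&\text{on every edge},\\ \|x^\nu(u)-x^\nu(v)\|&\ge\kappa/2&&\text{for at least half of all pairs}.\end{aligned} \tag{4.1}$$

By the triangle inequality, the second line gives

$$\|x^\nu-w\|_{L_2(V_\nu;E)}\ge\kappa/6\quad\text{for every constant }w\in E. \tag{4.2}$$

### 4.1 Interpolation with a Hilbert space

**Theorem 4.1** *The UMD space $E$ does not belong to $\mathcal H$. Its complexification is a UMD space that is not isomorphic to $[Y,H]_\theta$ for any Banach space $Y$, Hilbert space $H$ and $\theta\in(0,1)$.*

*Proof* By (4.1), $\|x^\nu-Wx^\nu\|\to0$. By (4.2), $\|x^\nu-\Pi x^\nu\|\ge\kappa/6$. So $E\notin\mathcal H$ by Lemma 2.3. As a real space the complexification is isomorphic to $E\oplus E$, so it is UMD and contains $E$. □

### 4.2 Bregman distances and Hilbert distances

By Theorem 3.1(i), the Bregman distance of $E$ satisfies $\Delta_2(x,y)\ge\frac{1-\varepsilon}2\|x-y\|^2$, which is almost the Hilbert space value. Nevertheless, even a qualitative form of (1.3) fails.

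**Theorem 4.2** *The ball $B_E$ does not embed uniformly into a Hilbert space. In particular, let $p>1$, and let $\omega_1,\omega_2$ be nondecreasing functions with $\omega_1>0$ on $(0,\infty)$ and $\omega_2(0+)=0$. Then no map $\Phi$ from $B_E$ to a Hilbert space satisfies*

$$\omega_1(\Delta_p(x,y))\le|\Phi x-\Phi y|\le\omega_2(\Delta_p(x,y))\quad\forall x,y\in B_E. \tag{4.3}$$

*The same holds if $\Delta_p$ is formed with any equivalent uniformly convex and smooth norm on $E$.*

*Proof* Let $\Phi$ be a uniform embedding, and apply (2.3) to $\Phi\circ x^\nu$. By (4.1), the right side tends to zero while the left side stays bounded away from zero. This is a contradiction.

For a uniformly convex smooth norm, $\Delta_p(x_i,y_i)\to0$ is equivalent to $\|x_i-y_i\|\to0$ along bounded sequences. So a map satisfying (4.3) would be a uniform embedding. □

Question 15 of Naor (2021) asks whether some snowflake of each super-reflexive space embeds into Hilbert space with finite average distortion. The answer is negative for $E$. If $|\Phi x-\Phi y|\le C\|x-y\|^\omega$ with $0<\omega\le1$, then (2.3) and (4.1) bound the average of $|\Phi x^\nu(u)-\Phi x^\nu(v)|$ by $O(CL_\nu^{-\omega/2})$. On the other hand, the average of $\|x^\nu(u)-x^\nu(v)\|^\omega$ is at least $\frac12(\kappa/2)^\omega$.

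### 4.3 Error bounds for split equality problems

Let $I_\nu$ be the set of pairs $(v,e)$ in which $v$ is an endpoint of the edge $e$ of $G_\nu$. For a Banach space $X$, put

$$E_1=L_2(V_\nu;X),\qquad E_2=L_2(\mathcal E_\nu;X),\qquad E_3=L_2(I_\nu;X).$$

Consider (1.1) with $C_i=E_i$ and

$$(Ax)(v,e)=x(v),\qquad(By)(v,e)=y(e). \tag{4.4}$$

Both operators are isometries, and their matrices do not depend on $X$. The solution set $\Omega_\nu\subset E_1\oplus_2E_2$ consists of the pairs of equal constants.

**Theorem 4.3** (i) *If $X\in\mathcal H$, for instance if $X=L_p$ with $1<p<\infty$, there is $C$ independent of $\nu$ such that*

$$\operatorname{dist}\big((x,y),\Omega_\nu\big)\le C\|Ax-By\|\quad\forall(x,y)\in E_1\oplus_2E_2. \tag{4.5}$$

(ii) *If $X=E$, there are $x^\nu,y^\nu$ of norm at most one with*

$$\|Ax^\nu-By^\nu\|\to0\quad\text{and}\quad\operatorname{dist}\big((x^\nu,y^\nu),\Omega_\nu\big)\ge\kappa/6 .$$

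*Proof* Let $A^\dagger\colon E_3\to E_1$ average over the edges at a vertex, and let $B^\dagger\colon E_3\to E_2$ average over the endpoints of an edge. These are contractive left inverses of $A$ and $B$, and $W=A^\dagger BB^\dagger A$. Hence

$$x-Wx=A^\dagger(I-BB^\dagger)(Ax-By),$$

so $\|x-Wx\|\le2\|Ax-By\|$. Also $\|y-\Pi x\|\le\|Ax-By\|+\|x-\Pi x\|$. Lemma 2.3 now gives (i). For (ii), take $y^\nu=B^\dagger Ax^\nu$ and use (4.1) and (4.2). □

## 5 An example

The graphs involved are too large for computation, so we compare the behaviour of a Halpern iteration analytically.

**Example 5.1** For problem (4.4), write $z=(x,y)$ and $Kz=Ax-By$, so that $\|K\|\le\sqrt2$. Take the iteration of Taiwo et al. (2019) with $p=2$, zero objective functions and identity fixed point mappings. With step size $\frac12$, anchor $z_1$ and anchor weights $\frac1{n+1}$, it reads

$$z_{n+1}=J_2^{-1}\Big(\tfrac1{n+1}J_2z_1+\tfrac n{n+1}\big[J_2z_n-\tfrac12K^*J_2Kz_n\big]\Big). \tag{5.1}$$

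*Case 1: $X$ is a Hilbert space.* By (4.5), the operator $I-\frac12K^*K$ has norm at most $\varrho=1-\frac1{2C^2}<1$ on $\Omega_\nu^\perp$. So $d_n=\operatorname{dist}(z_n,\Omega_\nu)$ satisfies $d_{n+1}\le\frac{d_1}{n+1}+\varrho d_n$. Hence $d_n\le C'd_1/n$, with $C'$ independent of $\nu$.

*Case 2: $X=E$.* Start from $z_1^\nu=(x^\nu,y^\nu)$. All the spaces involved are isometric to finite $\ell_2$-sums of $E$. By Day (1941) and duality, they are uniformly convex and uniformly smooth with moduli independent of $\nu$. So $J_2$ and $J_2^{-1}$ are uniformly continuous on bounded sets, uniformly in $\nu$.

Since $Kz_1^\nu\to0$, induction on $n$ in (5.1) gives $\|z_n^\nu-z_1^\nu\|\to0$ as $\nu\to\infty$. Therefore

$$\sup_\nu\operatorname{dist}(z_n^\nu,\Omega_\nu)\ge\kappa/6\quad\text{for every }n .$$

Thus (5.1) has a rate of convergence independent of the graph over Hilbert space. Over $E$ it has no such rate, even for bounded starting points.
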